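\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\agents}{\mathcal{A}}
\newcommand{\atoms}{\mathcal{P}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\Lang}{\mathcal{H}}
\newcommand{\DBEL}{\textbf{DBEL}}
\newcommand{\step}[1]{\xrightarrow{#1}}
\DeclareMathOperator{\last}{last}

\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lmm}[thm]{Lemma}

\title{A direct completeness proof for depth-bounded epistemic logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In depth-bounded epistemic logic (\DBEL{}), an agent can know a formula only if
the modal depth of the formula does not exceed the depth of the agent. Depths
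vary from state to state, and an agent may be unsure of its own. Arthaud and
Rinard introduced this logic together with an axiomatization. Their completeness
argument passes through a second calculus with unbounded knowledge operators, a
strengthened Lindenbaum lemma, and a translation of derivations.

We give a short proof that their axiomatization of \DBEL{} is sound and
complete, using none of these three ingredients. The countermodel consists of
paths of ordinary maximal consistent sets, and a single induction shows that
each path evaluates formulas correctly up to the least agent depth met along its
steps. The proof also closes a gap in the original argument, whose translation
does not preserve the truth axiom.
\end{abstract}

\section{Introduction}

The agents of the epistemic logic \textbf{S5}~\cite{FHMV} handle statements
about knowledge however deeply these are nested. Arthaud and Rinard~\cite{AR}
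remove this idealization in their logic \DBEL{}. A \DBEL{} model is an
\textbf{S5} model that also gives every agent a natural number, its depth, in
every state. The formula $K_a\varphi$ holds when $\varphi$ is true in all states
that $a$ considers possible and the depth of $a$ is at least the modal depth of
$\varphi$. Their main result on this logic \cite[Theorem~2.1]{AR} is that the
calculus in Table~\ref{tab:ax} derives exactly the valid formulas
(Section~\ref{sec:dbel}).

The argument in~\cite{AR} has three parts. It \textit{(i)} adds unbounded
knowledge operators $K_a^\infty$ and proves a second calculus complete for the
larger language. For this it \textit{(ii)} strengthens the Lindenbaum lemma so
that each agent receives a finite depth, using the completeness of \textbf{S5}
and a rewriting of derivations. It then \textit{(iii)} translates derivations
between the two calculi.

We prove the same theorem, for the same calculus and the same models, without
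leaving the original language (Section~\ref{sec:compl}). The only outside facts
we use are the ordinary Lindenbaum lemma and the Boolean properties of maximal
consistent sets. There are two ideas. First, a maximal consistent set that gives
an agent no finite depth does no harm, because a fixed formula cannot tell large
depths apart. Second, the truth lemma is not needed for all formulas in all
states: after a step taken by an agent of depth $n$, only formulas of modal
depth at most $n$ matter. We therefore take paths of maximal consistent sets as
states, and prove the truth lemma at each path up to the least such $n$.

Finally, we explain why paths are used, and point out a gap in
part~\textit{(iii)} of the original argument that our proof avoids
(Section~\ref{sec:disc}). We do not treat the public announcement logics
of~\cite{AR}.

\paragraph{Related work}
The only earlier argument for the theorem that we know of is the one just
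described, which appears in both the preprint and the conference version
of~\cite{AR}.

The operator $K_a$ is a form of explicit knowledge in the sense of Fagin and
Halpern~\cite{FH}, with an agent being aware of the formulas within its depth.
For awareness of propositional variables, Halpern~\cite{H} and van Ditmarsch,
French, Vel\'azquez-Quesada and W\'ang~\cite{DFVW13} axiomatize explicit
knowledge with no operator for implicit knowledge. The calculus
of~\cite{DFVW13} has a guarded necessitation rule like that of
Table~\ref{tab:ax}, and our Lemma~\ref{lmm:exist} is the standard canonical
model argument for such a rule. Their awareness bisimulations shrink the
relevant vocabulary at every step, in the same way as our paths shrink the
relevant modal depth. The completeness theorem in~\cite{DFVW13} concerns
arbitrary accessibility relations, and the journal version~\cite{DFVW18} also
studies equivalence relations when agents know what they are aware of. \DBEL{},
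in contrast, combines equivalence relations with agents who need not know their
own depth.

Using paths as states is the classical technique of unravelling~\cite{BRV}. The
construction closest to ours is that of W\'ang and {\AA}gotnes~\cite{WA}, who
simplify completeness proofs for distributed knowledge by defining a model
directly on paths of maximal consistent sets. In their \textbf{S5} case the
canonical relations are already equivalence relations, and the truth lemma holds
at every path for every formula. The canonical relations of \DBEL{} need not be
transitive. We deal with this by bounding the depth in the truth lemma and by
forbidding consecutive steps of the same agent. Such alternation of agents is
itself a familiar device, found for example in the normal forms of Hales, French
and Davies~\cite{HFD}.

\section{Depth-bounded epistemic logic}\label{sec:dbel}

We recall the language, the models and the calculus from~\cite{AR}. Fix a set
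$\agents$ of agents and a set $\atoms$ of propositional atoms.

\begin{defi}\label{defi:lang}
The language $\Lang$ is generated by
\[
\varphi ::= p \mid E_a^n \mid P_a^n \mid \neg\varphi \mid \varphi\wedge\varphi
\mid K_a\varphi \qquad (p\in\atoms,\ a\in\agents,\ n\in\N).
\]
We call $E_a^n$ and $P_a^n$ \textbf{depth atoms} of index $n$. The
\textbf{modal depth} $d(\varphi)$ is $0$ for propositional atoms and depth
atoms, and
\[
d(\neg\varphi)=d(\varphi),\qquad
d(\varphi\wedge\psi)=\max(d(\varphi),d(\psi)),\qquad
d(K_a\varphi)=d(\varphi)+1.
\]
\end{defi}

The other connectives are the usual abbreviations, so the modal depth of a
Boolean combination is the largest modal depth of its components.

\begin{defi}\label{defi:model}
A \textbf{model} $M=(\states,\sim,V,d)$ consists of a set of states $\states$,
an equivalence relation $\sim_a$ on $\states$ for each agent $a$, a valuation
$V:\states\to 2^{\atoms}$, and a depth function $d:\agents\times\states\to\N$.
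Negation and conjunction are classical, and
\begin{align*}
(M,s)\models p &\iff p\in V(s),\\
(M,s)\models E_a^n &\iff d(a,s)=n,\\
(M,s)\models P_a^n &\iff d(a,s)\geq n,\\
(M,s)\models K_a\varphi &\iff d(a,s)\geq d(\varphi)\text{ and }
(M,t)\models\varphi\text{ for all }t\sim_a s.
\end{align*}
A formula is \textbf{valid} if it holds in every state of every model.
\end{defi}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|| r | l ||}
\hline
Tautologies & all instances of propositional tautologies\\
Deduction & $(K_a\varphi\wedge K_a(\varphi\to\psi))\to K_a\psi$\\
\hline
Truth & $K_a\varphi\to\varphi$\\
Positive introspection &
$(K_a\varphi\wedge P_a^{d(\varphi)+1})\to K_a(P_a^{d(\varphi)}\to K_a\varphi)$\\
Negative introspection &
$(\neg K_a\varphi\wedge P_a^{d(\varphi)+1})\to K_a\neg K_a\varphi$\\
\hline
Depth monotonicity & $P_a^n\to P_a^{n-1}$ for $n\geq 1$\\
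Exact depths & $P_a^n\leftrightarrow\neg(E_a^0\vee\cdots\vee E_a^{n-1})$\\
Unique depth & $\neg(E_a^m\wedge E_a^n)$ for $m\neq n$\\
\hline
Depth deduction & $K_a\varphi\to P_a^{d(\varphi)}$\\
\hline\hline
\textit{Modus ponens} & from $\varphi$ and $\varphi\to\psi$ infer $\psi$\\
Necessitation & from $\varphi$ infer $P_a^{d(\varphi)}\to K_a\varphi$\\
\hline
\end{tabular}
\caption{The calculus of Arthaud and Rinard. An empty disjunction is false, so
the exact depths axiom for $n=0$ amounts to $P_a^0$.}\label{tab:ax}
\end{table}

\begin{thm}[{\cite[Theorem~2.1]{AR}}]\label{thm:main}
A formula of $\Lang$ is derivable in the calculus of Table~\ref{tab:ax} if and
only if it is valid.
\end{thm}

\begin{proof}
We check soundness here. Completeness is Proposition~\ref{prop:compl} below.

Tautologies, \textit{modus ponens}, the three axioms on depth atoms and depth
deduction are immediate from Definition~\ref{defi:model}. Truth holds because
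$\sim_a$ is reflexive. Necessitation preserves validity because a valid formula
holds throughout every $\sim_a$-class.

For each of the other three axioms, suppose that its antecedent holds in $s$,
and let $C$ be the $\sim_a$-class of $s$. For deduction, $\psi$ holds throughout
$C$, and $d(a,s)\geq d(\varphi\to\psi)\geq d(\psi)$. For positive introspection,
$\varphi$ holds throughout $C$, hence so does $P_a^{d(\varphi)}\to K_a\varphi$.
For negative introspection, $K_a\varphi$ fails in $s$ although
$d(a,s)\geq d(\varphi)$. Thus $\varphi$ fails somewhere in $C$, and
$\neg K_a\varphi$ holds throughout $C$. In both introspection axioms the formula
to be known has modal depth $d(\varphi)+1\leq d(a,s)$, so $a$ knows it in $s$.
\end{proof}

\section{Completeness}\label{sec:compl}

\subsection{Maximal consistent sets}

A set of formulas is \textbf{consistent} if no finite conjunction of its members
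has a derivable negation. We use the following standard facts, which hold for
any calculus with all tautologies and \textit{modus ponens}
\cite[Section~4.2]{BRV}. Every consistent set extends to a maximal consistent
set (the Lindenbaum lemma). A maximal consistent set contains all derivable
formulas and is closed under \textit{modus ponens}. It contains $\neg\psi$
exactly when it omits $\psi$, and it contains $\psi\wedge\chi$ exactly when it
contains both conjuncts. Below, $\Gamma$ and $\Delta$ range over maximal
consistent sets.

By unique depth, $\Gamma$ contains $E_a^n$ for at most one $n$. Let
$\delta_a(\Gamma)$ be this $n$, or $\infty$ if there is none. This definition
and the exact depths axiom give, for all $n\in\N$,
\begin{equation}\label{eq:delta}
E_a^n\in\Gamma\iff\delta_a(\Gamma)=n,
\qquad\qquad
P_a^n\in\Gamma\iff\delta_a(\Gamma)\geq n.
\end{equation}
Write $\Gamma\step{a}\Delta$ when $\{\chi : K_a\chi\in\Gamma\}\subseteq\Delta$.
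This is the usual canonical relation, and the truth axiom makes it reflexive.

\begin{lmm}[Existence]\label{lmm:exist}
Suppose that $\delta_a(\Gamma)\geq d(\psi)$. Then $K_a\psi\in\Gamma$ if and only
if $\psi\in\Delta$ for all $\Delta$ with $\Gamma\step{a}\Delta$.
\end{lmm}

\begin{proof}
The forward direction is the definition of $\step{a}$. Conversely, suppose that
all such $\Delta$ contain $\psi$. By the Lindenbaum lemma,
$\{\chi : K_a\chi\in\Gamma\}\cup\{\neg\psi\}$ is inconsistent. Hence some
formula
\[
\theta=\chi_1\to(\chi_2\to\cdots\to(\chi_k\to\psi)\cdots)
\]
is derivable, with $k\geq 0$ and $K_a\chi_i\in\Gamma$ for all $i$. Depth
deduction gives $\delta_a(\Gamma)\geq d(\chi_i)$ for all $i$, so
$\delta_a(\Gamma)\geq d(\theta)$. Necessitation and~\eqref{eq:delta} now give
$K_a\theta\in\Gamma$, and $k$ uses of the deduction axiom give
$K_a\psi\in\Gamma$.
\end{proof}

\begin{lmm}[Introspection]\label{lmm:intro}
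Suppose that $\Gamma\step{a}\Delta$, that $\delta_a(\Gamma)>d(\psi)$, and that
$\delta_a(\Delta)\geq d(\psi)$. Then $K_a\psi\in\Gamma$ if and only if
$K_a\psi\in\Delta$.
\end{lmm}

\begin{proof}
By~\eqref{eq:delta}, $P_a^{d(\psi)+1}\in\Gamma$ and $P_a^{d(\psi)}\in\Delta$. If
$K_a\psi\in\Gamma$, positive introspection and $\Gamma\step{a}\Delta$ put
$P_a^{d(\psi)}\to K_a\psi$ in $\Delta$, so $K_a\psi\in\Delta$. If
$K_a\psi\notin\Gamma$, negative introspection and $\Gamma\step{a}\Delta$ put
$\neg K_a\psi$ in $\Delta$.
\end{proof}

\subsection{The path model}

\begin{defi}\label{defi:path}
A \textbf{path} is a finite sequence of maximal consistent sets and agents
\[
s=\bigl(\Gamma_0\step{a_1}\Gamma_1\step{a_2}\cdots\step{a_k}\Gamma_k\bigr),
\qquad k\geq 0,
\]
in which consecutive agents $a_i$, $a_{i+1}$ are distinct. Its last set is
$\last(s)=\Gamma_k$, and its \textbf{budget} is
\[
\beta(s)=\min_{1\leq i\leq k}\delta_{a_i}(\Gamma_{i-1}),
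\qquad\text{with }\beta(s)=\infty\text{ if }k=0.
\]
If $s$ ends with an $a$-step, let $s^a$ be $s$ without that step. Otherwise let
$s^a=s$. For $N\in\N$, the model $M_N$ has all paths as states, and
\[
s\sim_a t\iff s^a=t^a,\qquad
V(s)=\last(s)\cap\atoms,\qquad
d(a,s)=\min\bigl(\delta_a(\last(s)),N\bigr).
\]
\end{defi}

Each $\sim_a$ is an equivalence relation and each $d(a,s)$ is a natural number,
so $M_N$ is a model. Since consecutive agents are distinct, $s^a$ never ends
with an $a$-step. Therefore
\begin{equation}\label{eq:class}
\text{the $\sim_a$-class of $s$ consists of $s^a$ and all extensions of $s^a$ by
one $a$-step.}
\end{equation}

\begin{lmm}[Truth within the budget]\label{lmm:truth}
Let $\varphi\in\Lang$, and suppose that $d(\varphi)$ and the indices of all
depth atoms in $\varphi$ are less than $N$. Then for every path $s$ with
$\beta(s)\geq d(\varphi)$,
\[
(M_N,s)\models\varphi\iff\varphi\in\last(s).
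\]
\end{lmm}

\begin{proof}
We use induction on $\varphi$, for all paths at once. Propositional atoms and
Boolean connectives are immediate. Depth atoms follow from~\eqref{eq:delta},
since capping a depth at $N$ does not change how it compares with an index
$n<N$.

Let $\varphi=K_a\psi$ and $m=d(\psi)$, so that $m<N$ and $m<\beta(s)$. If
$\delta_a(\last(s))<m$, both sides are false, the left by the semantics and the
right by depth deduction. Assume then that $\delta_a(\last(s))\geq m$, so that
also $d(a,s)\geq m$. For $\Gamma=\last(s^a)$, we claim that
\begin{equation}\label{eq:head}
\delta_a(\Gamma)\geq m
\qquad\text{and}\qquad
\bigl(K_a\psi\in\Gamma\iff K_a\psi\in\last(s)\bigr).
\end{equation}
If $s^a=s$, there is nothing to prove. Otherwise $s$ ends with the step
$\Gamma\step{a}\last(s)$. Then $\delta_a(\Gamma)\geq\beta(s)>m$, and
Lemma~\ref{lmm:intro} gives the equivalence.

Now consider the paths $t\sim_a s$. By~\eqref{eq:class}, each has budget at
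least $\min(\beta(s^a),\delta_a(\Gamma))$. This is at least $m$, because
$\beta(s^a)\geq\beta(s)$ and $\delta_a(\Gamma)\geq m$. So the induction
hypothesis for $\psi$ applies to all of them. By~\eqref{eq:class} and the
reflexivity of $\step{a}$, their last sets are exactly the $\Delta$ with
$\Gamma\step{a}\Delta$. Hence
\begin{align*}
(M_N,s)\models K_a\psi
&\iff (M_N,t)\models\psi\text{ for all }t\sim_a s
  &&\text{as $d(a,s)\geq m$}\\
&\iff \psi\in\Delta\text{ whenever }\Gamma\step{a}\Delta
  &&\text{by induction}\\
&\iff K_a\psi\in\Gamma
  &&\text{by Lemma~\ref{lmm:exist}}\\
&\iff K_a\psi\in\last(s)
  &&\text{by~\eqref{eq:head}.}\qedhere
\end{align*}
\end{proof}

\begin{prop}[Completeness]\label{prop:compl}
Every valid formula of $\Lang$ is derivable in the calculus of
Table~\ref{tab:ax}.
\end{prop}

\begin{proof}
Suppose that $\varphi$ is not derivable. Then $\{\neg\varphi\}$ is consistent
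and extends to a maximal consistent set $\Gamma$. Choose $N$ greater than
$d(\varphi)$ and than all indices of depth atoms in $\varphi$. The path
consisting of $\Gamma$ alone has budget $\infty$, so by Lemma~\ref{lmm:truth},
$\varphi$ is false in this state of $M_N$.
\end{proof}

This finishes the proof of Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:disc}

The remarks in this section are not used in the proof.

\paragraph{Why paths are used}
The relations $\step{a}$ cannot serve as the relations of a model, because they
need not be transitive. Let $M$ have states $0,1,2$, with $p$ false only in $2$.
Agent $a$ has the classes $\{0,1\}$ and $\{2\}$, and agent $b$ distinguishes all
states. Let $d(a,0)=1$, and let all other depths be $0$. Obtain $M'$ from $M$ by
merging $1$ and $2$ into one class of $b$. Let $\Gamma$, $\Delta$ and $\Theta$
be the sets of formulas true in $(M,0)$, $(M,1)$ and $(M',1)$, which are maximal
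consistent by soundness. Then $\Gamma\step{a}\Delta$ because $0\sim_a 1$. Also
$\Delta\step{a}\Theta$, because in $(M,1)$ agent $a$ knows only true formulas of
modal depth $0$, and these remain true in $(M',1)$. Yet $K_aK_bp\in\Gamma$ and
$K_bp\notin\Theta$. A second $a$-step can thus lose what $a$ knew before the
first, which is why Definition~\ref{defi:path} forbids it.

\paragraph{Unbounded knowledge}
The operator $K_a^\infty$ of~\cite{AR} is interpreted like $K_a$, without the
depth condition. To turn a derivation in the calculus with $K_a^\infty$ into one
in Table~\ref{tab:ax}, the argument of~\cite{AR} substitutes
$P_a^{d(\psi)}\to K_a\psi$ for each $K_a^\infty\psi$. It relies on each
\textbf{S5} axiom becoming equivalent to its namesake in Table~\ref{tab:ax}.
However, the instance $K_a^\infty K_ap\to K_ap$ of the truth axiom becomes
\[
(P_a^1\to K_aK_ap)\to K_ap.
\]
This formula is false in any state where $a$ has depth $0$ and $p$ is false, so
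it is not derivable. The intended conclusion is nevertheless correct. A formula
of $\Lang$ that is derivable in a sound calculus for the larger language is
valid, and so it is derivable in Table~\ref{tab:ax} by
Proposition~\ref{prop:compl}.

\paragraph{Infinite sets of formulas}
As in~\cite{AR}, completeness here concerns single formulas. It cannot be
extended to arbitrary sets of premises. The set $\{P_a^n : n\in\N\}$ is
consistent, since each of its finite subsets is satisfiable, but no state
satisfies all of it. This set is what leads Arthaud and Rinard to strengthen the
Lindenbaum lemma. In $M_N$ its maximal consistent extensions are kept, and they
give agent $a$ the depth $N$.

\paragraph{Conclusion}
The axiomatization of \DBEL{} can be proved complete within its own language.
The path model has equivalence relations and finite depths by construction, and
the depth conditions in the axioms suffice for a truth lemma up to the budget of
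each path. No auxiliary calculus, strengthened Lindenbaum lemma or translation
of derivations is needed.

\end{document}
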